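\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{problem}{Spike Counting}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\im}{Im}

\title[A Lanczos-based spike count and its complexity]{A Lanczos-Based Spike Count for General Sample Covariance Matrices and Its Matrix--Vector Complexity}
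\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many matrix--vector products are needed to count the spikes of an $N\times N$ sample covariance matrix with unknown bulk. Abi Younes, Ding and Trogdon showed that $O(\log N)$ Lanczos steps suffice for a fixed number of spikes at a fixed distance above the threshold of a single bulk, under a spacing hypothesis. We show that $O((r+1)\varpi^{-1}\log N)$ steps give the exact number $r$ of spikes at distance at least $\varpi$ from the thresholds, whenever $r+1\le N^{1-\epsilon}\varpi^3$. The bulk may have several components, and the spikes may lie in any gap and may coincide. We also prove that no adaptive algorithm can improve on this cost by more than a constant factor when $r/\varpi\le N^{1/4-\epsilon}$, or when $r$ is bounded and $\varpi\ge N^{-1/3+\epsilon}$. The proofs use the Christoffel function, an operator-norm local law on subspaces of growing dimension, and a reduction to testing the rank of a Wishart matrix.
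\end{abstract}

\maketitle

\section{Introduction}

In the spiked covariance model \cite{Jo,BY}, a few population eigenvalues stand apart from the rest, and their number is the dimension of the signal. Most estimators of this number begin by diagonalizing the sample covariance matrix. Abi Younes, Ding and Trogdon \cite{ADT} showed that a short run of the Lanczos iteration can take the place of the diagonalization. Their main theorem \cite[Theorem 6.2]{ADT} has four restrictions. The limiting spectrum is one interval, the number of spikes is fixed, the spikes stay a fixed distance above the BBP threshold \cite{BBP}, and the sample outliers are assumed not to come too close to each other.

In this paper we remove all four restrictions. We keep the single Lanczos run and change the way its output is read. The cost of the new procedure is explicit in the number and the strength of the spikes, and we show that in a polynomial range of both parameters it is optimal among all algorithms that access the data through matrix--vector products.

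\subsection{The model and the problem}
Let
\begin{equation}\label{eq:model}
W=YY^\top,\qquad Y=\Sigma^{1/2}X,\qquad c_N=N/M,
\end{equation}
where $X$ is $N\times M$ with real iid entries satisfying
\begin{equation}\label{eq:mom}
\E x_{i\mu}=0,\qquad \E x_{i\mu}^2=M^{-1},\qquad \E|\sqrt M x_{i\mu}|^k\le C_k\quad(k\ge1).
\end{equation}
The population covariance is obtained from a non-spiked one by moving $r\ge0$ eigenvalues:
\[
\Sigma_0=\sum_{i=1}^N\sigma_i\mathbf v_i\mathbf v_i^\top,\qquad
\Sigma=\Sigma_0+\sum_{j=1}^r(\tilde\sigma_j-\sigma_j)\mathbf v_j\mathbf v_j^\top .
\]
The orthonormal basis $(\mathbf v_i)$ is arbitrary and the eigenvalues are not ordered. Put $W_0=\Sigma_0^{1/2}XX^\top\Sigma_0^{1/2}$. Each edge of the limiting spectrum of $W_0$ has its own BBP threshold. We assume that every spike $\tilde\sigma_j$ is supercritical and at distance at least $\varpi$ from these thresholds; see Assumption~\ref{as}. Both $r$ and $\varpi$ may depend on $N$.

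\begin{problem}
Without knowing $\Sigma_0$, determine $r$ with probability tending to one, using as few products of $W$ with vectors as possible.
\end{problem}

\subsection{An overview of the approach}
The method of \cite{ADT} extends the Jacobi matrix computed by Lanczos with a constant tail. This relies on the convergence of the recurrence coefficients, which fails when the bulk has several components. We use instead the polynomial $K_n=p_0^2+\dots+p_{n-1}^2$ formed from the Lanczos polynomials. A suitable sublevel set of $K_n$ contains the whole spectrum at every step. Gaussian quadrature then tells us exactly which components of this set contain an eigenvalue, and how much mass they carry. Components that belong to a heavy cluster are bulk, and the others are counted as spikes. A tiny random diagonal perturbation splits repeated outliers.

Theorems~\ref{thm:main} and \ref{thm:lower} can be summarized as follows.

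\begin{theorem*}[Informal]
Fix $\epsilon>0$ and $D\ge1$, and suppose $r+1\le N^{1-\epsilon}\varpi^3$.
\begin{enumerate}
\item With probability $1-O(N^{-D})$, our count never exceeds $r$, and it equals $r$ from step $CD(r+1)\varpi^{-1}\log N$ on. From that step on, every outlier of $W$ is located to within $N^{-D}$.
\item Let $r\ge1$. If $r/\varpi\le N^{1/4-\epsilon}$, or if $r$ is bounded, then every adaptive algorithm that counts up to $r$ spikes needs $c\,r\varpi^{-1}\log N$ products, even for Gaussian data with $\Sigma_0=I$.
\end{enumerate}
\end{theorem*}

The range in (1) includes margins as small as $N^{-1/3+\epsilon}$ and as many as $N^{1-\epsilon}$ spikes. Up to the factor $N^{\epsilon}$, it is the range in which equal spikes separate from the bulk at all (Remark~\ref{rem:range}).

We do not know whether the lower bound holds in the rest of this range. We also do not improve the estimates of the bulk edges and of the Stieltjes transform in \cite[Theorem 6.1]{ADT}. All results concern exact arithmetic, and we report no numerical experiments.

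\subsection{Review and discussion of related work}
The earlier work closest to ours falls into three groups.
\begin{itemize}
\item \textbf{Outliers and eigenvalue-based counts.} For fixed $r$, outliers are understood down to the scale $N^{-1/3}$ \cite{BKYY,DY} and for several bulk components \cite{BY,Di}. Counts based on computed eigenvalues include \cite{PY,DY,KML} and the recent bootstrap method of \cite{DHX}, which treats fixed $r$ and margins above $N^{-1/6}$. Perturbations of growing rank were studied by Huang \cite{Hu}. Shmalo \cite{Sh} derives outlier locations for additive spikes from an operator-norm resolvent estimate that he calls a subspace local law. Theorem~\ref{thm:sub} is an estimate of this kind for general $\Sigma_0$, valid close to the edges.
\item \textbf{Lanczos methods.} Level sets of Lanczos polynomials give probabilistic bounds on extreme eigenvalues \cite{DHV}, and the Christoffel function is a known tool for estimating supports \cite{LP}. Quadrature bounds for the spectral distribution appear in \cite{CTU}, and \cite{BRS} finds spectral gaps from one Lanczos run. The diagonal perturbation, and its analysis by Minami's estimate, are taken from Meyer, Musco and Musco \cite{MMM}. They obtain a cost of the same form as ours for low-rank approximation with a prescribed rank. Here the rank and the position of the bulk are unknown.
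\item \textbf{Lower bounds.} Simchowitz, El Alaoui and Recht \cite{SER} proved that \emph{finding} the top $r$-dimensional eigenspace takes $\Omega(r\log N/\sqrt{\mathrm{gap}})$ products when $N$ is large. See \cite{BN,ZW} for low-rank approximation and \cite{Zh} for polynomial methods on spiked GOE. Such bounds do not apply to counting, since a count need not produce any eigenvector. Testing the rank of a noiseless matrix takes $\Omega(r)$ products \cite{SWYZ,SW}. Our reduction shows that noise multiplies this cost by $\varpi^{-1}\log N$. It uses the conditioning argument for Wishart matrices from \cite{BHSW,SW}.
\end{itemize}

\subsection{Organization and conventions}
Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:op} the facts about orthogonal polynomials behind it. Section~\ref{sec:rmt} describes the spectrum of $W$. Sections~\ref{sec:cons} and \ref{sec:low} prove the upper and lower bounds. Two technical proofs are in the appendices.

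The positive constants $c,C$ may change from line to line and never depend on $N$, $r$ or $\varpi$. We write $A\asymp B$ if $cB\le A\le CB$. An event holds \emph{with overwhelming probability} if, for each fixed $D$, it fails with probability at most $N^{-D}$ for large $N$. We write $A\prec B$ if, for each fixed $\delta>0$, $|A|\le N^\delta B$ with overwhelming probability, uniformly in all indices. Unmarked matrix norms are operator norms.

\section{The Lanczos iteration and the proposed algorithm}\label{sec:alg}

\subsection{The Lanczos algorithm}
Let $W'$ be symmetric with eigenpairs $(\lambda_i',\mathbf u_i)$, let $\bb$ be a unit vector, and set
\begin{equation}\label{eq:vesd}
\mu=\sum_{i=1}^N\ip{\mathbf u_i}{\bb}^2\delta_{\lambda_i'} .
\end{equation}
If $\mu$ has at least $n$ atoms, then $n$ Lanczos steps use $n$ products with $W'$ and return a Jacobi matrix $J_n$ with diagonal $a_0,\dots,a_{n-1}$ and off-diagonal $b_0,\dots,b_{n-2}$. The recurrence
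\[
b_jp_{j+1}(x)=(x-a_j)p_j(x)-b_{j-1}p_{j-1}(x),\qquad p_0=1,\quad p_{-1}=0,
\]
generates the orthonormal polynomials of $\mu$. The spectral measure $\nu_n$ of $J_n$ at the first basis vector is the Gaussian quadrature rule of $\mu$, so it is exact for polynomials of degree at most $2n-1$. Both $\nu_n$ and
\[
K_n(x)=\sum_{j=0}^{n-1}p_j(x)^2
\]
are functions of $J_n$ alone.

\subsection{The counting procedure}

\begin{algo}[Spike counting]\label{alg}
\emph{Input:} $W$, a number of steps $2\le n\le N$, a resolution $h>0$ and a tolerance $0<\zeta\le N^{-1}$.
\begin{enumerate}
\item Draw $\bb$ uniformly from $\mathbb S^{N-1}$ and $\xi_1,\dots,\xi_N$ uniformly from $[-\zeta/2,\zeta/2]$, all independently. Run $n$ Lanczos steps on $W'=W+\diag(\xi_i)$ starting from $\bb$.
\item Call the connected components of $\{x\in\R:K_n(x)\le\zeta^{-8}\}$ \emph{cells}. Keep a cell $I$ if $\nu_n(I)>2\zeta^8$.
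\item Split the kept cells into \emph{groups} by cutting wherever two consecutive ones are more than $h$ apart. A group is \emph{heavy} if its cells have total $\nu_n$-mass at least $1/\log N$, and \emph{light} otherwise.
\item Return the number $\widehat r_n$ of cells in light groups and their midpoints $\widehat\gamma_1>\dots>\widehat\gamma_{\widehat r_n}$.
\end{enumerate}
\end{algo}

A product with $W'$ costs one product with $W$, and Steps 2--4 do not access $W$. The resolution $h$ plays the role of the threshold $N^{-\delta}$ in \cite{ADT}. No upper bound on $r$ enters these steps.

\section{Orthogonal polynomials and the Christoffel function}\label{sec:op}

In this section $\mu$ is a probability measure on $[-R,R]$ with at least $n$ support points. The Christoffel function is $1/K_n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
K_n(x)=\max_{0\ne p,\ \deg p<n}\frac{p(x)^2}{\int p^2\,d\mu}.
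\end{equation}

\begin{lemma}\label{lem:cms}
For all real $x$ we have $\mu(\{x\})K_n(x)\le1$. For $I=[x_1,x_2]$,
\[
|\mu(I)-\nu_n(I)|\le K_n(x_1)^{-1}+K_n(x_2)^{-1}.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:var}. The classical Markov--Stieltjes construction \cite[Section 7]{Si} gives, for each real $x$, polynomials $\pi_\pm$ of degree at most $2n-2$ with
\[
\pi_-\le\mathbf 1_{(-\infty,x)}\le\mathbf 1_{(-\infty,x]}\le\pi_+\ \text{ on }\R,\qquad \int(\pi_+-\pi_-)\,d\mu=K_n(x)^{-1}.
\]
They have the same integrals under $\mu$ and $\nu_n$. Apply this at $x_1$ and $x_2$.
\end{proof}

The next lemma is the usual Chebyshev estimate, in a form that covers interior gaps.

\begin{lemma}\label{lem:grow}
Suppose $(x_1,x_2)\subset[-R,R]$ contains at most $r<n$ support points of $\mu$. If $x\in(x_1,x_2)$ has distance at least $s\in(0,2R]$ from each of them, then
\[
K_n(x)\ge\frac14\Big(\frac s{2R}\Big)^{2r}\Big(1+\frac{\sqrt{(x-x_1)(x_2-x)}}R\Big)^{n-r-2}.
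\]
\end{lemma}
\begin{proof}
The quadratic $q(y)=1+(y-x_1)(x_2-y)/(2R^2)$ maps $[-R,R]\setminus(x_1,x_2)$ into $[-1,1]$. Let $T_l$ be the Chebyshev polynomial of degree $l=\lfloor(n-1-r)/2\rfloor$. In \eqref{eq:var} take $p(y)=T_l(q(y))\prod_\lambda\frac{y-\lambda}{2R}$, where $\lambda$ runs over the support points in $(x_1,x_2)$. Then $|p|\le1$ on the support of $\mu$. Conclude with $T_l(1+t)\ge\frac12(1+\sqrt{2t})^l$ for $t\ge0$.
\end{proof}

\section{Sample covariance matrices and local laws}\label{sec:rmt}

\subsection{The deformed Marchenko--Pastur law}
For $\im z>0$, let $m(z)$ be the solution with $\im m>0$ of
\[
z=f(m),\qquad f(s)=-\frac1s+\frac1M\sum_{i=1}^N\frac1{s+\sigma_i^{-1}}.
\]
It is the Stieltjes transform of a probability measure $\varrho$. This measure has mass $(1-c_N)_+$ at zero and a density on $\cS_0=\bigcup_{k=1}^{\mathfrak p}[\fa_{2k},\fa_{2k-1}]$; see \cite{SC} and \cite[Section 2.2]{KY}. Put $\cS=\cS_0$ if $N\le M$ and $\cS=\cS_0\cup\{0\}$ if $N>M$. A \emph{gap} is a component of $(0,\infty)\setminus\cS$. We write $\kappa(x)=\min_k|x-\fa_k|$.

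\begin{assumption}\label{as}
Fix $\tau\in(0,1)$, and let $r\ge0$ and $\varpi\in(0,1]$ depend on $N$.
\begin{enumerate}
\item[(a)] \textbf{On $X$.} Condition \eqref{eq:mom} holds, $\tau\le c_N\le\tau^{-1}$ and $|c_N-1|\ge\tau$.
\item[(b)] \textbf{On $\Sigma_0$.} All $\sigma_i$ lie in $[\tau,\tau^{-1}]$. For all $i$ and $k\ne l$,
\[
\fa_k\ge\tau,\qquad|\fa_k-\fa_l|\ge\tau,\qquad|m(\fa_k)+\sigma_i^{-1}|\ge\tau .
\]
For each fixed $\tau'>0$, the density of $\varrho$ is bounded below on $\{x\in\cS_0:\kappa(x)\ge\tau'\}$ by a positive constant.
\item[(c)] \textbf{On the spikes.} For $j\le r$ we have $\tilde\sigma_j\in[\tau,\tau^{-1}]$, there is a point $\gamma_j$ in some gap with $m(\gamma_j)=-1/\tilde\sigma_j$, and $|\tilde\sigma_j+1/m(\fa_k)|\ge\varpi$ for all $k$.
\end{enumerate}
\end{assumption}

Part (b) is the regularity condition of \cite[Definition 2.7]{KY}. In (c), $\gamma_j=f(-1/\tilde\sigma_j)$, and we label the spikes so that $\gamma_1\ge\dots\ge\gamma_r$. Parts (a)--(c) of \cite[Assumption 2]{ADT} imply Assumption~\ref{as} with $\mathfrak p=1$, with $r$ and $\varpi$ fixed, and with all $\gamma_j$ in the rightmost gap. (Their lower bound on the left edge keeps $c_N$ away from $1$.) Their spacing hypothesis (d) has no counterpart here.

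\subsection{Local laws}
Define
\[
G(z)=\begin{bmatrix}-\Sigma_0^{-1}&X\\X^\top&-z\end{bmatrix}^{-1}=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix},\qquad
\Pi(z)=\begin{bmatrix}\Pi_1&0\\0&m(z)I\end{bmatrix},
\]
where $\Pi_1=-(\Sigma_0^{-1}+m(z))^{-1}$. Schur complements give
\[
G_{11}=(z^{-1}XX^\top-\Sigma_0^{-1})^{-1},\qquad G_{22}=(X^\top\Sigma_0X-z)^{-1},\qquad G_{21}=G_{22}X^\top\Sigma_0 .
\]
We use the standard bound $\|X\|\prec1$ and the following results of Knowles and Yin.

\begin{lemma}[{\cite[Section 3.2 and Appendix A]{KY}}]\label{lem:KY}
Suppose Assumption~\ref{as}(a,b) holds.
\begin{enumerate}
\item[(i)] We have $\fa_1\le C$, and the density of $\varrho$ is $\asymp\sqrt{\kappa(x)}$ on $\cS_0$.
\item[(ii)] Define $\bar\lambda_i$ by $M\varrho([\bar\lambda_i,\infty))=i-\frac12$. Then $|\lambda_i(W_0)-\bar\lambda_i|\prec N^{-2/3}$ for $i\le\min(N,M)$.
\item[(iii)] Fix $\delta>0$. Uniformly over deterministic unit vectors $\mathbf u,\mathbf v$ and over $z=x+\mathrm i\eta$ with $x\in[\delta,\delta^{-1}]\setminus\cS$, $\kappa(x)\ge N^{-2/3+\delta}$ and $0<\eta\le\delta^{-1}$,
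\[
|\mathbf u^\top(G(z)-\Pi(z))\mathbf v|\prec\sqrt{\frac{\im m(z)}{M\eta}} .
\]
\end{enumerate}
\end{lemma}

We record some consequences. Put $\phi_i=\sigma_i^{-1}+m$ and $\psi_j=\tilde\sigma_j^{-1}+m$. On each gap $m$ is real and increasing, and $\phi_i$ has no zero because $f(m(x))=x$. Also $m(x)\to0$ as $x\to\infty$. In the leftmost gap, $m>0$ if $N>M$, while $m(x)\le-\tau/x+C$ if $N<M$. Checking the ends of each gap gives $|\phi_i|\ge\tau$ on all gaps.

We can therefore fix a constant $R\ge4$ such that $|\psi_j|\ge\tau/2$ on $(0,2/R]\cup[R/2,\infty)$ and $\cS_0\subset[2/R,R/2]$. In particular $\gamma_j\in[2/R,R/2]$. Since $\tau^2\Sigma_0\preceq\Sigma\preceq\tau^{-2}\Sigma_0$, Lemma~\ref{lem:KY}(ii) lets us also assume that the largest $\min(N,M)$ eigenvalues of $W$ lie in $[2/R,R/2]$ with overwhelming probability. The remaining ones are zero. Finally, Lemma~\ref{lem:KY}(i) gives, for $x\in[1/R,R]\setminus\cS$,
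\begin{equation}\label{eq:mfacts}
m'(x)=\int\frac{\varrho(dy)}{(y-x)^2}\asymp\kappa(x)^{-1/2},\qquad \tau\le|\phi_i(x)|\le C .
\end{equation}

Let $V=[\mathbf v_1,\dots,\mathbf v_r]$ and
\[
E(z)=V^\top(G_{11}(z)-\Pi_1(z))V,\qquad \Phi(x)=\sqrt{r/N}\,\kappa(x)^{-1/4}.
\]
Applying Lemma~\ref{lem:KY}(iii) entry by entry only gives $\|E\|\prec\sqrt r\,\Phi$, which would restrict us to $r^2\le N^{1-\epsilon}\varpi^3$. The next result removes the factor $\sqrt r$.

\begin{theorem}[Subspace local law]\label{thm:sub}
Suppose Assumption~\ref{as}(a,b) holds and fix $\delta>0$. Then $\|E(x)\|\prec\Phi(x)$, uniformly over $x\in[1/R,R]\setminus\cS$ and $1\le r\le N^{1-\delta}\kappa(x)^{3/2}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

\subsection{The outliers}

\begin{proposition}\label{prop:spec}
Suppose Assumption~\ref{as} holds. There is a constant $c_0\in(0,\tau/10]$ with the following property. Fix $\epsilon>0$ and let $h$ satisfy
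\begin{equation}\label{eq:h}
r+1\le N^{1-\epsilon}h^{3/2},\qquad h\le c_0\varpi^2 .
\end{equation}
Then the following hold with overwhelming probability.
\begin{enumerate}
\item[(i)] Exactly $r$ eigenvalues $\lambda_1^{\rm out}\ge\dots\ge\lambda_r^{\rm out}$ of $W$ have distance more than $h/4$ from $\cS$. Their distance from $\cS$ is at least $4c_0\varpi^2$.
\item[(ii)] At least $cN$ eigenvalues lie within $h/4$ of each component of $\cS$, and consecutive ones among them differ by at most $3h/4$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:loc}
|\lambda_j^{\rm out}-\gamma_j|\prec\sqrt{r/N}\,\kappa(\gamma_j)^{1/4}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:h}, $h\ge N^{-2/3+2\epsilon/3}$. So Lemma~\ref{lem:KY}(i,ii) shows that all eigenvalues of $W_0$ are within $h/8$ of $\cS$, and that every interval of length $h/4$ in $\cS_0$ contains at least $cNh^{3/2}>2r$ of them. The counting functions of $W$ and $W_0$ differ by at most $r$, because $X^\top(\Sigma-\Sigma_0)X$ has rank at most $r$. Hence each such interval contains an eigenvalue of $W$, and each component of $\cS_0$ contains at least $cN$. If $N>M$, the eigenvalue $0$ has multiplicity $N-M\ge cN$. This proves (ii), and also (i) when $r=0$.

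Let $r\ge1$ and fix a gap. Let $[x_-,x_+]$ be the set of its points in $[1/R,R]$ with $\kappa(x)\ge h/4$. Let $\mathsf n(W,x)$ be the number of eigenvalues of $W$ above $x$. Put $\Delta_j=\sigma_j^{-1}-\tilde\sigma_j^{-1}=\phi_j(\gamma_j)\ne0$ and $\Delta=\diag(\Delta_j)$. For $x\in[x_-,x_+]$, the matrix $W-x$ is congruent to $G_{11}(x)^{-1}+V\Delta V^\top$. Computing the inertia of
$\left[\begin{smallmatrix}G_{11}^{-1}&V\\V^\top&-\Delta^{-1}\end{smallmatrix}\right]$
from its two Schur complements gives
\[
\mathsf n(W,x)=\mathsf n(W_0,x)+n_-\big(\diag(\mathsf d_j)+E(x)\big)-n_-(\Delta),\qquad
\mathsf d_j=\frac1{\Delta_j}-\frac1{\phi_j}=\frac{\psi_j}{\Delta_j\phi_j},
\]
where $n_-$ counts negative eigenvalues.

Fix $0<\delta<\epsilon/8$ and put $t(x)=N^\delta\Phi(x)$. By \eqref{eq:h}, $\Phi(x)\le CN^{-\epsilon/2}\sqrt h$, so $t(x)=o(\varpi)$. If $|\psi_j|>t$, then $|\mathsf d_j|>\|E(x)\|$ with overwhelming probability by Theorem~\ref{thm:sub}. Using $\Delta_j=\phi_j-\psi_j$, a check of the four sign patterns of $(\phi_j,\psi_j)$ gives
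\[
\mathbf 1(\mathsf d_j<0)-\mathbf 1(\Delta_j<0)+\mathbf 1(\phi_j<0)=\mathbf 1(\psi_j<0).
\]
If $|\psi_j|\le t$, then $\Delta_j$ and $\phi_j$ have the same sign. The number $n_0=\mathsf n(W_0,x)-\#\{j\le r:\phi_j(x)<0\}$ is constant on $[x_-,x_+]$. Weyl's inequality now shows that for each such $x$, with overwhelming probability,
\begin{equation}\label{eq:count}
\#\{j:\psi_j(x)<-t(x)\}\le\mathsf n(W,x)-n_0\le\#\{j:\psi_j(x)\le t(x)\}.
\end{equation}

Assumption~\ref{as}(c) gives $|\psi_j(\fa_k)|\ge\tau^2\varpi/2$. By \eqref{eq:mfacts}, if $c_0\le1/(4R)$ is small enough, then $|\psi_j|\ge\tau^2\varpi/4$ at all points of a gap with $\kappa\le4c_0\varpi^2$. The same bound holds at $1/R$ and $R$. At all these points the two sides of \eqref{eq:count} agree. Since $\psi_j$ is increasing and vanishes only at $\gamma_j$, the number of eigenvalues of $W$ between $x_-$ and $x_+$ equals the number of $\gamma_j$ in the gap. The same is true with $4c_0\varpi^2$ in place of $h/4$. Summing over the gaps proves (i).

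Finally, let $x_j^\pm=\gamma_j\pm N^{2\delta}\Phi(\gamma_j)\sqrt{\kappa(\gamma_j)}$. The displacement is $o(\kappa(\gamma_j))$, so \eqref{eq:mfacts} gives $\pm\psi_j(x_j^\pm)>t(x_j^\pm)$. For $\gamma_i$ in the same gap it follows that $\psi_i(x_j^+)>t(x_j^+)$ if $\gamma_i\le\gamma_j$, and $\psi_i(x_j^-)<-t(x_j^-)$ if $\gamma_i\ge\gamma_j$. For $\gamma_i$ in another gap, monotonicity gives $|\psi_i|>t$ on all of $[x_-,x_+]$. Compare \eqref{eq:count} at $x_j^\pm$ and at $x_+$. If $\gamma_j$ is the $k$th largest in its gap, then $(x_j^-,x_+]$ contains at least $k$ eigenvalues and $(x_j^+,x_+]$ contains at most $k-1$. As $\delta$ is arbitrarily small, this is \eqref{eq:loc}.
\end{proof}

\begin{remark}\label{rem:range}
The scale $N\varpi^3$ is intrinsic. Take $\Sigma_0=I$ and $r\le N/2$ spikes equal to $\ell=1+\sqrt{c_N}+\varpi$. By \cite{SC}, the deformed Marchenko--Pastur law of $\Sigma$ itself has a gap between its two parts exactly when
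\[
\min_{1<t<\ell}\Big(\frac{N-r}{M(t-1)^2}+\frac{r\ell^2}{M(\ell-t)^2}\Big)<1 .
\]
This reads $(1-r/N)^{1/3}+(\ell^2r/N)^{1/3}<(1+\varpi/\sqrt{c_N})^{2/3}$, which forces $r\le CN\varpi^3$.
\end{remark}

\section{Statistical consistency of the proposed estimator}\label{sec:cons}

\begin{theorem}[Upper bound for Spike Counting]\label{thm:main}
Suppose Assumption~\ref{as} and \eqref{eq:h} hold, and let $0<\zeta\le N^{-1}$. There is a constant $C_0$, depending only on the constants in Assumption~\ref{as}, such that for every $D>0$ and $N\ge N_0(D,\epsilon)$ the following hold with probability at least $1-\zeta-N^{-D}$ along one run of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] $\widehat r_2\le\widehat r_3\le\dots\le\widehat r_N\le r$.
\item[(ii)] For every $n$ with
\begin{equation}\label{eq:n}
C_0\,\frac{r+1}{\varpi}\,\log\frac1\zeta\le n\le N,
\end{equation}
we have $\widehat r_n=r$ and $|\widehat\gamma_j-\lambda_j^{\rm out}|\le\zeta$ for all $j\le r$. The number of heavy groups equals the number of components of $\cS$.
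\end{enumerate}
\end{theorem}

If $r+1\le N^{1-2\epsilon}\varpi^3$, then $h=\varpi^2/\log N$ satisfies \eqref{eq:h} for large $N$, and for $\zeta=N^{-D}$ the left side of \eqref{eq:n} is $o(N)$. For fixed $r$ and $\varpi$, any $h=N^{-\delta}$ with $0<\delta<2/3$ is admissible. Together with \eqref{eq:loc}, this gives the guarantees of \cite[Theorem 6.2]{ADT}: $O(\log N)$ steps, failure probability $O(N^{-D})$, and error $N^{-1/2+o(1)}$ for the $\gamma_j$.\footnote{Our number of steps is proportional to $D$. We read the constant in \cite[Theorem 6.2]{ADT} as depending on $D$ too. Its proof needs the outliers to have weight at least $N^{-\sigma}$, and for fixed $\sigma$ this fails with probability that is only polynomially small.}

\begin{proof}
Condition on a matrix $W$ that satisfies Proposition~\ref{prop:spec}(i,ii) and has spectrum in $[0,R/2]$. The eigenvalues of $W'$ are within $\zeta/2=o(h)$ of those of $W$. Call those coming from the $\lambda_j^{\rm out}$ outliers, and the others bulk eigenvalues. Let $\mu$ be as in \eqref{eq:vesd}.

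\emph{Step 1: a good event.} Minami's estimate \cite{Mi}, which holds for any fixed symmetric matrix plus an iid diagonal \cite{GV}, says that an interval $I$ contains two or more eigenvalues of $W'$ with probability at most $\pi^2(N|I|/\zeta)^2$. Cover $[-R,R]$ by $C\zeta^{-6}$ half-overlapping intervals of length $2\zeta^6$. Outside an event of probability $CN^2\zeta^4\le C\zeta^2$, all eigenvalues of $W'$ are then more than $\zeta^6$ apart.

Next, $\mathbb P(|\ip{\mathbf u_i}{\bb}|\le s)\le C\sqrt Ns$. So outside an event of probability $CN^{3/2}\zeta^{7/2}\le C\zeta^2$, every eigenvalue has $\mu$-mass at least $\zeta^7$. In particular the iteration does not break down. By concentration on the sphere and $r\le N^{1-\epsilon}$, with overwhelming probability the outliers have total mass at most $N^{-\epsilon/2}$, and the bulk eigenvalues near each component of $\cS$ have mass at least $c$. We work on the intersection of these events.

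\emph{Step 2: proof of (i).} The cells are compact intervals, and $K_n=\zeta^{-8}$ at their endpoints. By Lemma~\ref{lem:cms}, every eigenvalue lies in a cell, and $|\mu(I)-\nu_n(I)|\le2\zeta^8$ for every cell $I$. As $\zeta^7>4\zeta^8$, a cell is kept if and only if it contains an eigenvalue.

Consecutive bulk eigenvalues near one component of $\cS$ are at most $h$ apart, so they all belong to one group. The $\mu$-mass and $\nu_n$-mass of a group differ by at most $2N\zeta^8$. Hence a group is heavy if and only if it contains a bulk eigenvalue. Each counted cell therefore contains an outlier, and $\widehat r_n\le r$.

Since $K_{n+1}\ge K_n$, each kept cell at step $n+1$ lies in a kept cell at step $n$, and each group lies in a group. So every cell counted at step $n$ contains a cell counted at step $n+1$.

\emph{Step 3: proof of (ii).} Let $x\in[-1,R/2+1]$ have distance at least $c_0\varpi^2$ from $\cS$ and at least $\zeta^7$ from every outlier. Let $(x_1,x_2)$ be the component of $\{y\in(-R,R):\dist(y,\cS)>h/2\}$ that contains $x$. It contains no bulk eigenvalue and has length at least $\tau/2$. Thus $(x-x_1)(x_2-x)\ge c\varpi^2$. If \eqref{eq:n} holds with $C_0$ large, Lemma~\ref{lem:grow} gives
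\[
K_n(x)\ge\tfrac14\big(\zeta^7/2R\big)^{2r}e^{c\varpi(n-r-2)}>\zeta^{-8}.
\]
So $x$ lies in no cell.

It follows that the cell of a bulk eigenvalue stays within $c_0\varpi^2$ of one component of $\cS$. For an outlier $\lambda'$ we may take $x=\lambda'\pm\zeta^7$, by Step 1. Its cell therefore lies in $(\lambda'-\zeta^7,\lambda'+\zeta^7)$, contains no other eigenvalue, and has distance at least $3c_0\varpi^2$ from $\cS$. Since $h\le c_0\varpi^2\le\tau/10$, no group contains both an outlier and a bulk eigenvalue, or bulk eigenvalues from two components. Hence the counted cells are exactly the $r$ cells of the outliers, and $|\widehat\gamma_j-\lambda_j^{\rm out}|\le\zeta/2+\zeta^7\le\zeta$.
\end{proof}

\section{Optimality of the number of matrix--vector products}\label{sec:low}

An algorithm in this section may be randomized and adaptive, may multiply vectors by $Y$, $Y^\top$ or $W$, and may compute without limit between products.

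\begin{theorem}[Lower bound for Spike Counting]\label{thm:lower}
Fix $\tau,\epsilon>0$. Let $X$ be Gaussian, $\Sigma_0=I$, $\tau\le c_N\le\tau^{-1}$, $r\ge1$ and $\varpi\in(0,1]$. Suppose that
\[
\text{\rm(A)}\quad r/\varpi\le N^{1/4-\epsilon}\qquad\text{or}\qquad\text{\rm(B)}\quad r=1\ \text{ and }\ \varpi\ge N^{-1/3+\epsilon}.
\]
There is $c_1=c_1(\tau,\epsilon)>0$ such that the following holds for large $N$. For every algorithm using at most $c_1r\varpi^{-1}\log N$ products, there is a $\Sigma$ with $r-1$ or $r$ spikes, all in $[1+\sqrt{c_N}+\varpi,\,1+\sqrt{c_N}+3\varpi]$, on which the algorithm miscounts with probability at least $2/5$.
\end{theorem}

When $c_N$ stays away from $1$, these instances are covered by Theorem~\ref{thm:main}. Counting up to $r$ spikes thus takes $\Theta(r\varpi^{-1}\log N)$ products in case (A). By (B), the same holds for bounded $r$ and all $\varpi\ge N^{-1/3+\epsilon}$.

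For the proof we build a surrogate oracle. It answers the queries almost as the true model would, but on average it consults a hidden Wishart matrix only once in order $\varpi^{-1}\log N$ queries. Constants $C$ below depend only on $\tau$, and $c_1\le1/2$.

\subsection{The prior and the surrogate}
Put $\theta=(1+2\varpi/\sqrt{c_N})^{1/2}$ and $\beta=\theta(NM)^{-1/4}$. For $\ell\in\{r-1,r\}$ let
\[
\sqrt M\,Y=X'+\beta U_1U_2^\top,\qquad S=\begin{bmatrix}U_1\\U_2\end{bmatrix}\in\R^{(N+M)\times\ell},
\]
where $X'$ and $S$ have independent standard Gaussian entries. Given $U_1$, this is \eqref{eq:model} with $\Sigma=I+\beta^2U_1U_1^\top$. We have $\beta^2N=\sqrt{c_N}+2\varpi$ and $r/N=o(\varpi^2)$. So with probability $1-o(1)$ there are $\ell$ spikes, all in the stated interval. It suffices to show that, for each deterministic algorithm, the laws of its observations under $\ell=r-1$ and $\ell=r$ are within $0.08+o(1)$ in total variation. The average error of any algorithm is then at least $0.46-o(1)$.

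Let $\mathcal A=\sqrt M\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$, and call the two summands of $\R^N\oplus\R^M$ blocks. Each product is obtained from two queries to $\mathcal A$, one in each block. After orthogonalizing and padding, we may assume that the queries $y_1,\dots,y_T$ are orthonormal and alternate between the blocks, with $T=2\lfloor c_1r\varpi^{-1}\log N\rfloor$. Note that $T/N=o(\varpi^2)$.

Let $N_t\in\{N,M\}$ be the dimension of the block of $y_t$, extended periodically in $t$. Let $P_t$ be the projection onto the part of the other block orthogonal to $y_1,\dots,y_t$, and let $d_t\le N_{t+1}$ be its rank. By symmetry of $\mathcal A$, the new information at step $t$ is $w_t=P_t\mathcal Ay_t$. Given $S$ and the past, $w_t\sim\mathcal N(\beta P_tSS^\top y_t,P_t)$. So the joint law $\overline{\mathsf P}_\ell$ of $(S,w)$ has density proportional to
\begin{equation}\label{eq:P}
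\exp\Big(-\frac12\|S\|_F^2-\frac12\sum_t\|w_t-\beta P_tSS^\top y_t\|^2\Big)
\end{equation}
with respect to $dS\,dw_1\cdots dw_T$, where $dw_t$ is Lebesgue measure on $\ran P_t$. Let $\mathsf P_\ell$ be the law of $w$.

The surrogate has a threshold $\Theta\in(0,\infty]$. It draws a standard Gaussian matrix $\Xi\in\R^{(N+M)\times\ell}$ and sets $\Omega_0=I_\ell$. It answers the query $y_t$ as follows.
\begin{enumerate}
\item Set $q_t=y_t+\beta\sum_{u<t}\ip{g_u}{y_t}q_u$. Let $\omega_t$ be the distance from $q_t$ to the span of the $q_u$ with $u<t$ marked.
\item If $\omega_t^2>\Theta$ and $\Omega_{t-1}\Xi^\top q_t\neq0$, \emph{mark} $t$. In that case let $e_t$ be the unit vector along $\Omega_{t-1}\Xi^\top q_t$, and set
\[
\Omega_t=\Omega_{t-1}-e_te_t^\top,\qquad s_t=\Big(I+\beta\sum_{u<t}g_uq_u^\top\Big)\Xi e_t .
\]
Otherwise set $\Omega_t=\Omega_{t-1}$.
\item Draw a fresh $g_t\sim\mathcal N(0,P_t)$ and answer
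\[
w_t=g_t+\beta P_t\sum_{u\le t\text{ marked}}\ip{s_u}{y_t}s_u .
\]
\end{enumerate}
Let $\mathsf Q_\ell$ be the resulting law of $w$. The $\Omega_t$ are decreasing orthogonal projections, $q_t-y_t$ lies in the span of $y_1,\dots,y_{t-1}$, and $g_u\perp y_t$ for $u\ge t$. We write $x_t=\Omega_t\Xi^\top q_t$.

\subsection{Analysis of the surrogate}
Let $\mathsf K=(\ip{q_t}{q_u})_{t,u\le T}$. Let $\mathbf G$ be the matrix with columns $\tilde g_t=g_t/\sqrt{N_{t+1}}$, and put $\vartheta=\theta\max(1,\|\mathbf G\|)$. Then $\vartheta^2-1\ge c\varpi$. With $\rho_t=(N/N_t)^{1/4}\asymp1$ we have
\begin{equation}\label{eq:rho}
\theta\rho_t\tilde g_t=\beta\rho_{t+1}g_t .
\end{equation}

\begin{lemma}\label{lem:gram}
For every $I\subset\{1,\dots,T\}$ and $s\ge0$,
\[
\det\mathsf K_{II}\le\vartheta^{2T}\Big(\frac C{\vartheta^2-1}\Big)^{|I|},\qquad \E\vartheta^s\le3e^{Cs\varpi+Cs^2/N}.
\]
\end{lemma}
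\begin{proof}
The matrix $L=(\beta\ip{g_u}{y_t})_{t,u}$ is strictly lower triangular, and $\mathsf K=(I-L)^{-1}(I-L)^{-\top}$. Let $\mathsf R=\diag(\rho_t)$. By \eqref{eq:rho}, $\tilde L=\mathsf RL\mathsf R^{-1}$ has entries $\theta\ip{\tilde g_u}{y_t}$, so $\|\tilde L\|\le\vartheta$. Also $\mathsf K\preceq C\,\mathsf R^{-1}(I-\tilde L)^{-1}(I-\tilde L)^{-\top}\mathsf R^{-1}$. The first bound follows from Lemma~\ref{lem:det}.

For the second, add to each $g_t$ a fresh standard Gaussian vector in the complement of $\ran P_t$ within its block. The completed vectors are independent and standard in their blocks. After normalization they form a matrix $\widehat{\mathbf G}$ whose conditional mean, given the run, is $\mathbf G$. Put $N'=\min(N,M)$. Each of the two blocks of $\widehat{\mathbf G}$ has expected norm at most $1+\sqrt{T/N'}\le1+\varpi$. Jensen's inequality and Gaussian concentration give $\E e^{s(\|\mathbf G\|-1)}\le2e^{s\varpi+s^2/(2N')}$. Now use $\vartheta^s\le\theta^s(1+e^{s(\|\mathbf G\|-1)})$.
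\end{proof}

\begin{lemma}\label{lem:couple}
Let $\Theta=N^\epsilon/\varpi$. Then $\E\|x_t\|^8\le C(r\Theta)^4$. If $c_1$ is small enough, then $\mathsf Q_{r-1}$ and $\mathsf Q_r$ are within $0.08+o(1)$ in total variation.
\end{lemma}
\begin{proof}
Condition on the $g_u$ with $u<t$ and on $(e_u,\Xi e_u)$ for marked $u<t$, and suppose there have been $j$ marks. This determines $q_t$ and $\omega_t$. We claim that $\Xi\Omega_{t-1}$ is then a standard Gaussian map from $\ran\Omega_{t-1}$ to the orthogonal complement of the marked $q_u$.

This holds for $t=1$. If it holds at $t$, then $\Omega_{t-1}\Xi^\top q_t\sim\mathcal N(0,\omega_t^2\Omega_{t-1})$. So, almost surely, $t$ is marked exactly when $\omega_t^2>\Theta$ and $j<\ell$. In that case let $\hat q_t$ be the unit vector along the part of $q_t$ orthogonal to the earlier marked $q_u$. By rotation invariance,
\[
\Xi e_t=\chi_{\ell-j}\,\hat q_t+g_t',
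\]
where $\chi_{\ell-j}$ is a chi variable and $g_t'$ is an independent standard Gaussian vector orthogonal to the marked $q_u$, $u\le t$. The remainder $\Xi\Omega_t$ satisfies $\hat q_t^\top\Xi\Omega_t=0$ and is otherwise standard Gaussian. This proves the claim. It also gives the moment bound, because $x_t=0$ whenever $\omega_t^2>\Theta$.

Let $I$ be the set of marked times. By Gram--Schmidt, $\det\mathsf K_{II}=\prod_{t\in I}\omega_t^2\ge\Theta^{|I|}$. Taking $s=N\varpi$ in Lemma~\ref{lem:gram} shows that $\log\vartheta\le C\varpi$ with probability $1-o(1)$. On this event $(cN^\epsilon)^{|I|}\le e^{CT\varpi}$. For small $c_1$ this gives $|I|\le k:=\lfloor r/100\rfloor$.

The answers depend on $\Xi$ only through the vectors $\Xi e_t$. Hence we can run the two surrogates with shared Gaussian vectors, so that they agree whenever their first $k$ chi variables agree and the run with $\ell=r$ makes at most $k$ marks. The sum of the two Kullback--Leibler divergences between $\chi_d$ and $\chi_{d+1}$ is
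\[
\tfrac12\big(\E\log\chi_{d+1}^2-\E\log\chi_d^2\big)\le\tfrac12\big(\E\log\chi_{d+2}^2-\E\log\chi_d^2\big)=1/d .
\]
The divergence between the two lists of chi variables is thus at most $k/(r-k)\le1/99$. By Pinsker's inequality they can be coupled to agree with probability at least $0.92$.
\end{proof}

We now compare the surrogate with the true model. Along a run of the surrogate, define
\[
S=\Xi+\beta\sum_tg_tx_t^\top,
\]
and let $\overline{\mathsf Q}_\ell$ be the law of $(S,w)$.

\begin{lemma}\label{lem:KL}
For every $\Theta$, with expectations taken under the surrogate,
\begin{equation}\label{eq:KL}
\KL(\overline{\mathsf Q}_\ell\|\overline{\mathsf P}_\ell)=\frac{\beta^2}2\sum_t\E\Big\|\beta P_t\sum_{u<t}\ip{x_u}{x_t}g_u\Big\|^2+\frac{\beta^4}2\sum_{\substack{t\le u\\u-t\text{ even}}}d_u\,\E\ip{x_u}{x_t}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Complete $y_1,\dots,y_T$ to an orthonormal basis $(y_a)$, chosen as a function of $w$, with each vector in a block. Put $z_a=S^\top y_a$. The definitions give $\Omega_{t-1}z_t=\Omega_{t-1}\Xi^\top q_t$ and $x_t=\Omega_tz_t$ for $t\le T$, and $Se_t=s_t$ for marked $t$. Hence
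\begin{equation}\label{eq:wg}
w_t=g_t+\beta P_tS(z_t-x_t).
\end{equation}

\emph{The density.} The vector $w_t-g_t$ is determined by $\Xi$ and $w_1,\dots,w_{t-1}$. So $(\Xi,w)$ has density $\exp(-\frac12\|\Xi\|_F^2-\frac12\sum_t\|g_t\|^2)$, with the same normalization as \eqref{eq:P}. We claim that for fixed $w$ the map $\Xi\mapsto S$ preserves Lebesgue measure.

Let $\mathcal T_a=\{t\le T:P_ty_a=y_a\}$. All its elements are less than $a$, and $P_ty_a=0$ for $t\notin\mathcal T_a$. By \eqref{eq:wg}, $\ip{g_t}{y_a}=\ip{w_t}{y_a}-\beta\ip{z_t-x_t}{z_a}$ for $t\in\mathcal T_a$. By induction on $t$, the rows $z_1,\dots,z_t$ therefore determine $q_t$, $\omega_t$, $\Omega_t$ and $x_t$. Moreover,
\[
\Xi^\top y_a=\Big(I+\beta^2\sum_{t\in\mathcal T_a}x_t(z_t-x_t)^\top\Big)z_a-\beta\sum_{t\in\mathcal T_a}\ip{w_t}{y_a}x_t .
\]
The right side is affine in $z_a$, with coefficients that depend only on earlier rows. The sum in parentheses is nilpotent, because $\ip{z_t-x_t}{x_u}=0$ for $u\ge t$. So the linear part has determinant one. By Fubini's theorem this formula defines a measure-preserving bijection $S\mapsto\Xi$, and the claim follows.

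Using \eqref{eq:P} and \eqref{eq:wg}, we obtain
\begin{align*}
\log\frac{d\overline{\mathsf Q}_\ell}{d\overline{\mathsf P}_\ell}
&=\frac12\big(\|S\|_F^2-\|\Xi\|_F^2\big)+\frac12\sum_t\big(\|g_t-\beta P_tSx_t\|^2-\|g_t\|^2\big)\\
&=\frac{\beta^2}2\Big(\sum_t\|P_tSx_t\|^2-\Big\|\sum_tg_tx_t^\top\Big\|_F^2\Big).
\end{align*}

\emph{The expectation.} The vector $x_t$ is determined by $\Xi$ and $g_1,\dots,g_{t-1}$. By orthogonality of martingale increments, $\E\|\sum_tg_tx_t^\top\|_F^2=\sum_td_t\E\|x_t\|^2$. For $u\ge t$, $P_tg_u$ equals $g_u$ if $u-t$ is even and $0$ otherwise. So in the same way,
\[
\E\|P_tSx_t\|^2=\E\Big\|P_t\Xi x_t+\beta P_t\sum_{u<t}\ip{x_u}{x_t}g_u\Big\|^2+\beta^2\sum_{\substack{u\ge t\\u-t\text{ even}}}d_u\,\E\ip{x_u}{x_t}^2 .
\]
Condition on $g_u$ for $u<t$, on the rows $\Xi^\top y_u$ for $u\le t$, and on the columns $\Xi e_u$ for marked $u\le t$. This determines $x_1,\dots,x_t$. Each of these linear measurements of $\Xi$ is chosen on the basis of the preceding ones, and all are orthogonal to the submatrix $P_t\Xi\Omega_t$. That submatrix is therefore still standard Gaussian. Thus $P_t\Xi x_t$ is conditionally centered with second moment $d_t\|x_t\|^2$. These terms cancel, and \eqref{eq:KL} remains.
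\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Case (A).} Take $\Theta=N^\epsilon/\varpi$. We have $\beta^2\asymp N^{-1}$ and $\beta\|[g_1,\dots,g_T]\|\le C\vartheta$. By Lemmas~\ref{lem:gram}--\ref{lem:KL} and the Cauchy--Schwarz inequality,
\[
\KL(\mathsf Q_\ell\|\mathsf P_\ell)\le\frac CN\,\E\Big[\vartheta^2\Big(\sum_t\|x_t\|^2\Big)^2\Big]\le\frac{C(Tr\Theta)^2}N\le CN^{2\epsilon-1}\Big(\frac r\varpi\Big)^4\log^2N\to0
\]
for both values of $\ell$. Pinsker's inequality and Lemma~\ref{lem:couple} finish this case.

\emph{Case (B).} Take $\ell=1$ and $\Theta=\infty$. There are no marks, so $w=g$ is independent of $\Xi$ and $\mathsf Q_1=\mathsf P_0$. Given $g$, the scalar $x_t$ is a centered Gaussian with variance $\mathsf K_{tt}\le C\vartheta^{2T}/(\vartheta^2-1)\le C\vartheta^{2T}/\varpi$. We treat the two sums in \eqref{eq:KL} more carefully.

The first sum is $\frac{\beta^2}2\sum_t\E[x_t^2\|f_t\|^2]$, where $f_t=\beta P_t\sum_{u<t}x_ug_u$. Put $\tilde f_t=\theta\sum_{u<t}\rho_ux_u\tilde g_u$, so that $\|\tilde f_t\|^2\le\vartheta^2\sum_{u<t}\rho_u^2x_u^2$. By \eqref{eq:rho}, $P_t\tilde f_t=\rho_{t+1}f_t$ and $\ip{\tilde f_t}{y_u}=\rho_u\ip{\Xi}{q_u-y_u}$ for $u<t$. The latter has conditional variance $\rho_u^2(\mathsf K_{uu}-1)$. Bessel's inequality gives
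\[
\E\big[\|f_t\|^2\,\big|\,g\big]\le C\sum_{u<t}\big((\vartheta^2-1)\mathsf K_{uu}+1\big)\le CT\vartheta^{2T}.
\]
Since $x_t$ and $f_t$ are jointly Gaussian given $g$, the first sum is at most $CT^2(N\varpi)^{-1}\E\vartheta^{4T}$.

For a block $b$ of dimension $D_b$, let $\Gamma_b$ be the sum of $\beta^2x_t^2$ over those $t$ with $\ran P_t$ in $b$. The second sum in \eqref{eq:KL} is at most
\[
\E\Big[\sum_b\frac{D_b}4\Gamma_b^2+\frac CN\sum_tx_t^4\Big].
\]
Its main part comes from coordinates of $S$ that were never queried. Given $w$ and $z_1,\dots,z_T$, the $D_b-T/2$ remaining coordinates in block $b$ are Gaussian, and the two blocks are independent. Their covariance is $I$ under $\overline{\mathsf Q}_1$ and, by \eqref{eq:P}, $(1+\Gamma_b)^{-1}I$ under $\overline{\mathsf P}_1$. The conditional divergence is thus at least
\[
\sum_b\frac{D_b-T/2}2\big(\Gamma_b-\log(1+\Gamma_b)\big)\ge\sum_b\Big(D_b-\frac T2\Big)\Big(\frac{\Gamma_b^2}4-\frac{\Gamma_b^3}6\Big).
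\]
By the chain rule we may subtract its expectation from \eqref{eq:KL} when we pass to the law of $w$. Since $\E\Gamma_b^j\le C(T/(N\varpi))^j\,\E\vartheta^{6T}$ for $j=2,3$,
\[
\KL(\mathsf P_0\|\mathsf P_1)\le C\Big(\frac{T^2}{N\varpi}+\frac T{N\varpi^2}+\frac{T^3}{N^2\varpi^3}\Big)\E\vartheta^{6T}\le\frac{C\log^3N}{N\varpi^3}\,N^{Cc_1}.
\]
Here we used Lemma~\ref{lem:gram} and $T^2=o(N)$. As $N\varpi^3\ge N^{3\epsilon}$, the right side tends to zero for small $c_1$. \qed

\appendix

\section{A linear algebra inequality}

\begin{lemma}\label{lem:det}
Let $L$ be a strictly lower triangular $T\times T$ matrix with $\|L\|\le\vartheta$, where $\vartheta>1$. Put $\mathsf K(L)=(I-L)^{-1}(I-L)^{-\top}$. Then every principal $k\times k$ minor of $\mathsf K(L)$ is at most $\vartheta^{2T}(\vartheta^2-1)^{-k}$.
\end{lemma}
\begin{proof}
Let $L'=L/\vartheta^2$. Then
\[
\vartheta^2\mathsf K(L')^{-1}-\mathsf K(L)^{-1}=(\vartheta^2-1)(I-\vartheta^{-2}L^\top L)\succeq0 .
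\]
Both $\mathsf K(L)$ and $\mathsf K(L')$ have determinant one. By Jacobi's identity, each of their principal minors equals the complementary minor of the inverse. So a $k\times k$ principal minor of $\mathsf K(L)$ is at most $\vartheta^{2(T-k)}$ times the same minor of $\mathsf K(L')$.

With $H=(I-L')^{-1}$, the matrix $H(I-L'L'^\top)H^\top=H+H^\top-I$ has unit diagonal. Since $\|L'\|\le1/\vartheta$, the diagonal entries of $\mathsf K(L')=HH^\top$ are at most $(1-\vartheta^{-2})^{-1}$. Hadamard's inequality completes the proof.
\end{proof}

\section{Proof of the subspace local law}\label{app:sub}

We apply the cumulant method for high moments, as in \cite{HKR}, to a Schatten norm of $E$. Write $\kappa=\kappa(x)$ and $\Phi=\Phi(x)$, and set $\eta=\Phi\sqrt\kappa$ and $z=x+\mathrm i\eta$. The hypothesis on $r$ and \eqref{eq:mfacts} give
\[
c\sqrt{r/N}\le\Phi\le CN^{-\delta/2},\qquad\frac r{N\eta}=\Phi,\qquad\frac1N\le\eta\le\kappa,\qquad|m(z)-m(x)|\le\eta m'(x)\le C\Phi .
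\]
Hence $\|\Pi(z)\|\le C$ and $\|\Pi(z)-\Pi(x)\|\le C\Phi$, and the error in Lemma~\ref{lem:KY}(iii) is at most $C\Phi/\sqrt r$. Until the last step, everything is evaluated at $z$.

\emph{Step 1: a priori bounds.} Let $A=G_{11}V$, $B=G_{21}V$ and $A_0=\Pi_1V=V\Pi_V$, where $\Pi_V$ is diagonal. Denote their rows, viewed as column vectors, by $\ba_i$, $\ba_\mu$ and $\bc_i$. Here $i$ runs over the first $N$ indices and $\mu$ over the last $M$. With $s_i=\|\bc_i\|+\Phi\le C$, Lemma~\ref{lem:KY}(iii) gives
\[
|G_{ii}|\prec1,\qquad|G_{\mu\mu}-m|+|G_{i\mu}|\prec\Phi/\sqrt r,\qquad\|\ba_\mu\|\prec\Phi,\qquad\|\ba_i\|\prec s_i .
\]
Also $\sum_i\|\bc_i\|^2\le Cr$ and $\sum_is_i^2\le CN\Phi^2$.

Fix an integer $p>8/\delta$ and put $Z=\Phi+(\tr(E^*E)^p)^{1/2p}$. The Ward identity reads $\eta B^*B=\im(\Pi_V+E)$. The first block row of the definition of $G$ reads $A=\Sigma_0(XB-V)$. Therefore
\begin{equation}\label{eq:ward}
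\eta\|B\|^2\le CZ,\qquad\frac rN\big(\|A\|^2+\|B\|^2\big)\prec\Phi Z .
\end{equation}
Moreover $A_0^\top A=\Pi_V(\Pi_V+E)$, so $A_0^\top A$ and $A_0^\top\bar A$ have norm at most $C(1+Z)$. By H\"older's inequality, a product of $j\le2p$ factors $E$ or $E^*$ has trace norm at most $r^{1-j/2p}Z^j$.

\emph{Step 2: the expansion.} The identity $A=\Sigma_0(XB-V)$ also gives $E=-A_0^\top(XB+mA)$. With $F=E^*(EE^*)^{p-1}$,
\begin{equation}\label{eq:start}
\tr(E^*E)^p=-\sum_{i,\mu}x_{i\mu}\,\ba_\mu^\top F\bc_i-m\tr(FA_0^\top A).
\end{equation}
For a centered real variable $\xi$ with cumulants $\mathfrak c_k$, a smooth $\varphi$ and any $t>0$, the cumulant expansion \cite{HKR} states that $\E\xi\varphi(\xi)=\sum_{k=1}^L\frac{\mathfrak c_{k+1}}{k!}\E\varphi^{(k)}(\xi)$, up to an error of at most
\[
C_L\Big(\E|\xi|^{L+2}\sup_{|y|\le t}|\varphi^{(L+1)}(y)|+\E\big[|\xi|^{L+2};|\xi|>t\big]\sup_{y}|\varphi^{(L+1)}(y)|\Big).
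\]
We apply it to each $x_{i\mu}$ in \eqref{eq:start}, with $t=N^{-2/5}$. Here $\mathfrak c_2=1/M$ and $\mathfrak c_{k+1}=O(N^{-(k+1)/2})$. With $\partial=\partial/\partial x_{i\mu}$,
\[
\partial G_{ab}=-G_{ai}G_{\mu b}-G_{a\mu}G_{ib},\qquad\partial\ba_b=-\ba_iG_{\mu b}-\ba_\mu G_{ib},\qquad\partial E=-\ba_i\ba_\mu^\top-\ba_\mu\ba_i^\top .
\]
As $E$ is symmetric, $E^*=\bar E$. We suppress complex conjugates, which do not affect the bounds.

We have $\|G\|\le C/\eta\le CN$ for every $X$. By a Neumann series, $G_{ii}$, $G_{i\mu}$ and $G_{\mu\mu}$ remain $\prec1$ when $x_{i\mu}$ is reset to any value in $[-t,t]$. Apart from these entries, each term of a derivative of $\ba_\mu^\top F\bc_i$ has at most $4p$ factors. So the total error is at most $N^{-10p}$ for $L=L(p)$ large. We show that all remaining terms are
\begin{equation}\label{eq:target}
\prec r^{1/p}\,\Phi\,(1+Z)\,Z^{2p-1}.
\end{equation}

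\emph{Step 3: the terms with $k=1$.} If the derivative falls on $\ba_\mu$, we get, together with the last term of \eqref{eq:start},
\[
\Big(\frac1M\sum_\mu G_{\mu\mu}-m\Big)\tr(FA_0^\top A)+\frac1M\tr(F\Pi_VB^\top B).
\]
If it falls on the displayed factor of $F=F_1EF_2$, we get
\[
\frac1M\tr\big(F_1A^\top A_0F_2^\top B^\top B\big)+\frac1M\tr(F_1B^\top B)\tr(F_2A_0^\top A).
\]
Here $F_1$ and $F_2$ have $2p-2$ factors in total, so the product of their trace norms is at most $r^{1+1/p}Z^{2p-2}$. By Step 1, all four expressions satisfy \eqref{eq:target}.

\emph{Step 4: the terms with $k\ge2$.} Consider a term in which $l$ of the factors of $F$ have been differentiated. It is a product of $k+1$ scalars. Of these, $l+1$ are bilinear forms in the vectors $\ba_i,\ba_\mu,\bc_i$, and the rest are entries $G_{ii},G_{i\mu},G_{\mu\mu}$. Each scalar carries two indices, and each of $i$ and $\mu$ occurs $k+1$ times in all. The undifferentiated factors of $F$ are the matrices of the forms and contribute $Z^{2p-1-l}$. Leaving them out, it suffices to bound $N^{-(k+1)/2}$ times the sum over $i,\mu$ by $\Phi Z^l$.

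Let $k\ge3$. The two outer vectors contribute at most $s_i^2$. At least $(2l-k)_+$ factors of $F$ are differentiated exactly once, and each of them supplies a further vector $\ba_\mu$. The sum is therefore
\[
\prec N^{-(k+1)/2}\cdot N\cdot N\Phi^2\cdot\Phi^{(2l-k)_+}\le C\Phi^{\max(k-1,\,2l-1)}\le C\Phi^{l+1}.
\]

Let $k=2$. We fix $\mu$ and use the Cauchy--Schwarz inequality in $i$. We need the sum over $i$ to be $\prec\sqrt N\,\Phi Z^l$. There are two cases.
\begin{itemize}
\item The vector $\bc_i$ is paired with $\ba_\mu$. As a sequence in $i$, this form has $\ell^2$ norm $\prec\Phi$, because $\|A_0\|\le C$. The product of the other two scalars is $\prec1$, $s_i$ or $s_i\Phi$ for $l=0$, $1$ or $2$. Its $\ell^2$ norm is thus $\prec\sqrt N\Phi^l$.
\item The vector $\bc_i$ is paired with $\ba_i$. This form has $\ell^2$ norm $\prec\sqrt r$. One of the other scalars has indices $(i,\mu)$. Its $\ell^2$ norm is $\prec\sqrt{N/r}\,\Phi$ if it is $G_{i\mu}$. If it is a form, its $\ell^2$ norm is $\prec\|A\|\Phi\prec\sqrt{N/r}\,\Phi Z$ by \eqref{eq:ward}. The last scalar has indices $(\mu,\mu)$. It is $\prec1$ if it is an entry and $\prec\Phi^2\le Z$ if it is a form.
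\end{itemize}
Both cases give the required bound.

\emph{Step 5: conclusion.} All variables above are bounded by a fixed power of $N$, and $Z\ge\Phi\ge cN^{-1/2}$. So we may take expectations in \eqref{eq:target}, which gives
\[
\E Z^{2p}\le C_pN^{2/p}\Phi\,\big(\E Z^{2p-1}+\E Z^{2p}\big).
\]
Since $N^{2/p}\Phi\to0$, H\"older's inequality yields $(\E Z^{2p})^{1/2p}\le C_pN^{2/p}\Phi$. As $p$ is arbitrarily large, $\|E(z)\|\prec\Phi$. The Ward identity then gives $\eta\|B(z)\|^2\prec\Phi$.

It remains to pass from $z$ to $x$. The resolvent identity gives
\[
V^\top\big(G_{11}(x)-G_{11}(z)\big)V=-\mathrm i\eta\,B(x)^\top B(z),\qquad B(x)=\big(I-\mathrm i\eta\,G_{22}(x)\big)B(z).
\]
By Lemma~\ref{lem:KY}(ii), $\|G_{22}(x)\|\le C/\kappa\le C/\eta$ with overwhelming probability. Hence $\|E(x)-E(z)\|\le C\eta\|B(z)\|^2+C\Phi\prec\Phi$. \qed

\end{document}
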